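# Pseudo-Likelihood Is Optimal at Hub Nodes among Tractable Proper Scores for Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-likelihood makes it possible to score Markov networks without computing a partition function, but it uses data poorly around hub nodes. We show that, for edges between hubs, this loss is unavoidable. Consider any proper scoring rule of at most logarithmic growth that evaluates the unnormalized density at $q$ points, chosen adaptively and possibly at random. On every tree with conditional tables drawn from a symmetric prior, its expected evidence for an edge exceeds that of the marginal pseudo-likelihood by at most a factor $q$ times a polynomial. The evidence is therefore exponentially small in the smaller degree of the two endpoints, while that of the likelihood is constant. The result follows from a bound valid for Bayesian networks of arbitrary structure. Under the non-uniform exponential time hypothesis, exponential decay also holds for all such rules that run in polynomial time with full access to the clique tables. A score that is proper and tractable on all Markov networks must thus fail on networks whose likelihood is trivial to compute.

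## 1. Introduction

The likelihood of a Markov network contains a normalizing constant that is in general too expensive to compute. Networks are therefore fitted and compared through surrogates, of which the best known is the pseudo-likelihood (Besag, 1975). Pensar et al. (2014) integrated it against Dirichlet priors and obtained the marginal pseudo-likelihood (MPL), a consistent score for graphs that need not be chordal. They identified one main weakness: compared with the marginal likelihood, the MPL needs more data when the network has hub nodes.

Part of this weakness comes from the size of a hub's conditional table. Another part belongs to the pseudo-likelihood itself. A hub is almost determined by its neighbors, so its full conditional distribution says almost nothing about its interaction with another hub. One would expect a better surrogate to repair this. It might use larger blocks, choose the blocks by inspecting the model, run a Monte Carlo search, or exploit exact inference when the graph is a tree.

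We prove that no such repair exists among proper scores of at most logarithmic growth. Propriety only asks that the true network have the best expected score. Our first theorem is unconditional and shows that the pseudo-likelihood is optimal at hubs, up to the number of density evaluations and a polynomial factor. Our second theorem treats arbitrary polynomial-time scores under standard complexity assumptions. In both cases, propriety forces a score to treat nearly equal distributions alike, and this transfers the difficulty of intractable networks to trees.

Section 2 introduces the networks, and Section 3 the scores. Section 4 states the results and relates them to earlier work. Section 5 discusses their scope and Section 6 concludes. The two theorems are proved in the appendices.

## 2. Markov networks

Let $X_1,\dots,X_d$ be discrete variables, where $X_j$ has $r_j\ge2$ outcomes, and let $\mathcal X$ be the joint outcome space. A Markov network consists of an undirected graph on $V=\{1,\dots,d\}$ and positive tables on its cliques. The product $f$ of the tables is the *unnormalized density*, and the distribution is $Q=f/\sum_x f(x)$. We use one letter for a network and its distribution. Every positive function on $\mathcal X$ is a network over the complete graph. Logarithms are natural and all maps are assumed measurable.

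A Bayesian network
$$Q(x)=\prod_{l\in V}p(x_l\mid x_{pa(l)})$$
with positive tables is a Markov network over its moral graph, with partition function one. We call each vector $p(\cdot\mid x_{pa(l)})$ a *row*, and write $ch(h)$ for the children of $h$.

Fix a directed acyclic graph and a set $U\subseteq V$. We say that $Q$ is *drawn symmetrically at $U$* if it is generated as follows.

1. The tables of nodes with no parent in $U$ are fixed arbitrarily.
2. All other rows are independent. Those of node $l$ have a common law $\pi_l$ on positive probability vectors, invariant under permutations of the outcomes.

Symmetric Dirichlet priors with parameter independence, as in the BDeu score, are the main example.

Let $W_l$ and $W'_l$ be the first coordinates of independent draws from $\pi_l$. For $h\in U$ define
$$\varepsilon_h=\mathbb E\Big[\Big(\prod_{l\in ch(h)}r_lW_l\Big)\,\mathbf 1\Big\{\prod_{l\in ch(h)}W_l'\ge\prod_{l\in ch(h)}W_l\Big\}\Big].\tag{1}$$
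This is the probability that the observed children are explained at least as well by a specified wrong state of $h$ as by its true state. Bounding the indicator by the square root of the ratio of the two products gives
$$\varepsilon_h\le\prod_{l\in ch(h)}r_l\big(\mathbb E\sqrt{W_l}\big)^2 .$$
Each factor is less than one unless the rows are almost surely uniform vectors. For $\Delta$ binary children with $W_l$ uniform on $(0,1)$, the bound is $(8/9)^\Delta$.

## 3. Structure learning

### 3.1 Proper scores

A score assigns a loss $S(x,Q)$ to each outcome $x$ and network $Q$. It may depend on the graph and tables of $Q$, and a dataset is scored by summing over observations. For a nonnegative function $\mu$ on $\mathcal X$, write $S(\mu,Q)=\sum_x\mu(x)S(x,Q)$.

We call $S$ a *proper score with growth constant $B$* if, for all networks $P,Q$ and outcomes $x$,
$$S(P,P)\le S(P,Q),\qquad 0\le S(x,Q)\le B\log\frac{e}{Q(x)}.\tag{2}$$
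The negative log-likelihood qualifies with $B=1$, and the negative log-pseudo-likelihood (PL) with $B=d$. So does every composite likelihood (Lindsay, 1988), with $B$ the total weight of its factors. Bounded proper rules such as ratio matching (Hyvärinen, 2007) are also included.

Put $D_S(P,Q)=S(P,Q)-S(P,P)$. If $P$ has graph $G$, the *evidence* for an edge $\{i,j\}$ is
$$e_S=\inf\{D_S(P,R): R\text{ is a network over }G\text{ with }\{i,j\}\text{ deleted}\}.$$
It is the expected gain per observation from keeping the edge, which must pay for any complexity penalty. For the MPL, the expansion in Appendix A of Pensar et al. (2014) shows that the log-Bayes pseudo-factor for the edge, divided by the sample size, converges to
$$e_{\rm MPL}=I(X_i;X_j\mid X_{mb(i)\setminus j})+I(X_i;X_j\mid X_{mb(j)\setminus i}),\tag{3}$$
where $mb$ denotes the Markov blanket in $G$.

### 3.2 Tractable scores

We use two notions of tractability.

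A score has *query cost $q$* if, for networks given by a single table $f$ on the complete graph, $S(x,f)$ is the mean output of a randomized algorithm of the following kind. The algorithm receives $x$, reads at most $q$ adaptively chosen entries of $f$, and returns a number within the bounds in (2). Its running time is unrestricted, and nothing is assumed about how $S$ is computed on other graphs. For binary variables, PL has query cost $d+1$.

A score is *polynomial-time* if $B$ is polynomial in $d$ and a randomized algorithm computes $S(x,Q)$ within any additive error $t$, with probability at least $2/3$, in time polynomial in $1/t$ and the bit size of $Q$. Here the algorithm receives the graph and all tables, with rational entries.

## 4. Scores at hub nodes

### 4.1 Derivation

For nonnegative $\mu$, define the generalized entropy
$$\Phi(\mu)=\inf_Q S(\mu,Q),$$
where $Q$ ranges over all networks (Savage, 1971; Dawid et al., 2012). This function is increasing, concave and homogeneous of degree one, and hence superadditive. By propriety, $\Phi(\mu)=S(\mu,Q)$ whenever $\mu$ is proportional to the distribution of $Q$.

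Let $Q_a(x)=Q(x)\mathbf 1\{x_U=a\}$, and define
$$J_S(U)=\Phi(Q)-\sum_a\Phi(Q_a).\tag{4}$$
For the likelihood, this is the Shannon entropy $H(X_U)$. For PL, the terms of nodes outside $U$ cancel, leaving
$$J_{\rm PL}(U)=\sum_{h\in U}H(X_h\mid X_{V\setminus h}).\tag{5}$$
The quantity $J_S(U)$ controls the response of the score to every change of the interactions within $U$.

**Lemma 1.** *Let $P$ and $Q$ be networks with $P(x)=\psi(x_U)Q(x)$. Then $D_S(P,Q)\le(\max\psi)\,J_S(U)$.*

**Proof.** The numbers $S(Q_a,Q)-\Phi(Q_a)$ are nonnegative and sum to $J_S(U)$. Superadditivity gives $\Phi(P)\ge\sum_a\psi(a)\Phi(Q_a)$. Hence
$$D_S(P,Q)\le\sum_a\psi(a)\,[S(Q_a,Q)-\Phi(Q_a)]\le(\max\psi)\,J_S(U).\qquad\blacksquare$$

An adaptive algorithm can recover the tables of a tree by querying very improbable outcomes, so $J_S$ cannot be bounded by examining its queries to $Q$. Instead, we build $Q$ one outcome at a time, beginning with those whose children are best explained by the state of the hub. Propriety expresses each increment of $\Phi$ through the score of the outcome being added. At that stage the poorly explained outcomes are absent, and the algorithm can find another state of the hub only by guessing.

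### 4.2 Optimality of the pseudo-likelihood

Expectations below are over the random tables.

**Theorem 2.** *Let $S$ be a proper score with growth constant $B$ and query cost $q$. Let $Q$ be a Bayesian network on any directed acyclic graph, drawn symmetrically at any set $U$. Then*
$$\mathbb E\,J_S(U)\le 2qB\,(1+\log|\mathcal X|)\sum_{h\in U}\varepsilon_h.\tag{6}$$
*If the smallest entry of each row of each node in $U$ has expectation at least $\eta$, then*
$$\mathbb E\,J_{\rm PL}(U)\ge\eta\sum_{h\in U}\varepsilon_h.\tag{7}$$

**Proof.** See Appendix A.

The same numbers $\varepsilon_h$ occur in both bounds. To see what this means for structure learning, take any tree $G$ with variables in $\{-1,1\}$ and any edge $\{i,j\}$. Delete the edge and direct the remaining edges away from $i$ and $j$. On this forest, let $Q$ have uniform roots and be drawn symmetrically at $\{i,j\}$. Restore the edge with correlation $\kappa\in(0,1)$ by setting
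$$P(x)=(1+\kappa x_ix_j)\,Q(x).$$

**Corollary 3.** *Under $P$, the likelihood has evidence at least $\kappa^2/2$ for $\{i,j\}$. Every score as in Theorem 2 satisfies*
$$\mathbb E\,e_S\le\mathbb E\,D_S(P,Q)\le4(d+1)qB\,(\varepsilon_i+\varepsilon_j)\le\frac{8(d+1)qB}{\kappa^2}\,\mathbb E\,e_{\rm MPL}.$$

**Proof.** See Appendix A.

For example, suppose that $i$ and $j$ each have $\Delta$ children with uniformly distributed conditional probabilities. Then $\mathbb E\,e_S\le8(d+1)qB\,(8/9)^\Delta$. As long as $d$, $q$ and $B$ are subexponential in $\Delta$, no score improves even the constant in the exponent of the MPL.

### 4.3 Computational complexity

Access to the clique tables does not remove the exponential loss. Fix an integer $k$ and a symmetric law $\pi$ on finitely many positive rational binary rows, not concentrated on $(\frac12,\frac12)$. A *two-hub model* is a binary Bayesian network with rational tables and at most $k$ parents per node, drawn symmetrically at $U=\{i,j\}$ with all $\pi_l=\pi$. Its *size* $m\ge d$ is an upper bound on its bit size, and its *hub degree* is $\Delta=\min(|ch(i)|,|ch(j)|)$.

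**Theorem 4.** *Let $S$ be a polynomial-time proper score for binary Markov networks.*

*(a) Suppose that for every large $\Delta$ there is a two-hub model with hub degree $\Delta$, size $\Delta^{O(1)}$ and $\mathbb E J_S(U)\ge\Delta^{-O(1)}$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*(b) Suppose that, for some $\delta>0$ and all large $N$, 3-SAT on $N$ variables has no circuit of size $2^{\delta N}$. Then there are $c,C>0$ such that every two-hub model with $\Delta\ge C\log m$ satisfies*
$$\mathbb E\,J_S(U)\le2^{-c\Delta}.$$

**Proof.** See Appendix B.

The assumption in (b) is a non-uniform form of the exponential time hypothesis (Impagliazzo and Paturi, 2001). By Lemma 1, the theorem also bounds the edge evidence in the trees above, when the rows have law $\pi$. In the other direction, Appendix A gives $\mathbb E\,e_{\rm MPL}\ge\kappa^22^{-\Delta-2}$. Thus, for fixed $\kappa$ and under the assumption in (b), a polynomial-time proper score can have inverse-polynomial expected evidence only when one endpoint has degree $O(\log m)$. In that case the MPL already has it.

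### 4.4 Related work

The closest work is that of Dawid et al. (2012), who characterize proper scores that depend on the probabilities in a fixed neighborhood of the observed outcome. We use their homogeneous form of the generalized entropy. Theorem 2 is quantitative and allows random neighborhoods that depend on the model. Theorem 4 assumes no locality.

Particular surrogates are known to be insensitive to the weights of separated modes. Wenliang and Kanagawa (2020) describe this for score matching and related methods. Koehler et al. (2023) relate the efficiency of score matching and pseudo-likelihood to functional inequalities, and Li et al. (2024) treat block pseudo-likelihoods. These results analyze given losses, whereas ours bound all tractable losses satisfying (2). Schlüter et al. (2016) propose a graph score aimed at irregular topologies. It is built from independence tests and lies outside our framework.

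The guarantees of Bresler (2015) and Wu et al. (2019) deteriorate at least exponentially with the degree or total coupling of a node. The information-theoretic bounds of Tandon et al. (2014) obtain exponential growth from pairs of nodes joined by many paths, and apply to the likelihood as well. Our examples include trees, for which the likelihood is maximized efficiently by the algorithm of Chow and Liu (1968).

Montanari (2015) and Risteski and Vuong (2026) prove hardness of estimation from sufficient statistics and of learning to sample, respectively. The idea of letting an NP-hard instance decide which phase of a network dominates appears in the testing lower bounds of Bezáková et al. (2020). We combine it with propriety to obtain a conclusion about tractable networks. The square-root bounds and random codebooks are standard in channel coding (Gallager, 1968), and the isolation step follows Valiant and Vazirani (1986).

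## 5. Scope of the results

The theorems concern expected scores. They also control observed scores under the central condition $\mathbb E_P\exp\{-\lambda[S(X,Q)-S(X,P)]\}\le1$ (van Erven et al., 2015). By Jensen's inequality, composite likelihoods satisfy it with $\lambda=1/B$. If $T$ is the total score difference on $n$ observations, then
$$\mathbb E_P\big[e^{-\lambda T}-1+\lambda T\big]\le\lambda n\,D_S(P,Q).$$
Hence $\lambda T\to0$ in probability whenever the right side tends to zero.

Summation over single observations is essential. Let $M(x)$ list all $x_v$ and $x_ux_v$. When the graph of $Q$ is a forest, add to PL the inner product of $M(x)-\mathbb E_QM$ and $M(x')-\mathbb E_QM$, where $x'$ is a second observation. The added term is tractable and has expectation $\|\mathbb E_PM-\mathbb E_QM\|^2$. It preserves propriety and gives evidence at least $\kappa^2$ in Corollary 3. Our results therefore limit a class of objectives, and not all learning algorithms.

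Improper approximations, such as variational likelihoods, are not covered. Neither are losses that grow like a power of a density ratio. Finally, Theorem 4 uses the score on networks with cliques of unbounded size, given as explicit tables. We have not settled the case of scores defined only on pairwise networks.

## 6. Conclusions

The pseudo-likelihood's insensitivity to interactions between hubs is shared by every proper score of logarithmic growth that makes few density evaluations, and within this class its exponent is optimal. Under the exponential time hypothesis, an exponential loss persists even with full access to the tables. A general method that is efficient on such edges must therefore leave this class, for instance by restricting the model space or by comparing observations with one another.

## Appendix A.

This appendix proves Theorem 2 and Corollary 3. We write $\delta_x$ for the indicator of the outcome $x$, and identify a number $u>0$ with the constant function on $\mathcal X$.

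**Preliminaries.** If $g$ is positive, propriety makes $S(x,g+t\delta_x)$ a supergradient of the concave function $t\mapsto\Phi(g+t\delta_x)$. Therefore
$$\Phi(g+s\delta_x)-\Phi(g)=\int_0^sS(x,g+t\delta_x)\,dt.\tag{8}$$
Also, $\Phi(\mu+u)\to\Phi(\mu)$ as $u\downarrow0$. Indeed, for every network $R$ we have $\Phi(\mu)\le\Phi(\mu+u)\le S(\mu,R)+uS(1,R)$.

We will need the lower bound
$$\varepsilon_h\ge\frac12\prod_{l\in ch(h)}r_l^{-1}\ge\frac1{|\mathcal X|}.\tag{9}$$
Write (1) as $\Pr(\prod W'_l\ge\prod W^*_l)$, where $W_l^*$ is the first coordinate of a row whose law is $\pi_l$ reweighted by $r_lW_l$. By symmetry, this reweighting leaves the law of the largest entry unchanged. So, with probability at least $1/2$, the product of the largest entries of the primed rows is at least that of the starred rows. Given these largest entries, each $W'_l$ is the largest entry of its row with probability at least $1/r_l$, independently. This proves (9).

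**Proof of (6).** Order the nodes of $U$. A *context* for $h\in U$ is an assignment $c$ to the nodes of $U$ that precede $h$. Let $Q_c$ be the restriction of $Q$ to outcomes agreeing with $c$, and let $Q_{c,a}$ be its further restriction to $x_h=a$. Then (4) telescopes:
$$J_S(U)=\sum_{h\in U}\sum_cJ_{h,c},\qquad J_{h,c}=\Phi(Q_c)-\sum_a\Phi(Q_{c,a}).\tag{10}$$

Fix $h$ and $c$, and put
$$\ell(x)=\prod_{l\in ch(h)}p(x_l\mid x_{pa(l)}),\qquad F(s)=\Pr\Big(\prod_{l\in ch(h)}W_l\ge s\Big).$$
List the outcomes agreeing with $c$ in decreasing order of $\ell$, breaking ties by a fixed order. Write $y\prec x$ if $y$ is listed before $x$. For $u>0$ define
$$g_x=u+\sum_{y\prec x}Q(y)\delta_y,\qquad g'_x=u+\sum_{y\prec x,\ y_h=x_h}Q(y)\delta_y.$$
Apply (8) to add the outcomes one at a time, first all together and then separately for each state of $h$. Subtracting gives
$$\begin{aligned}&\Phi(u+Q_c)-\Phi(u)-\sum_a\big[\Phi(u+Q_{c,a})-\Phi(u)\big]\\&\qquad=\sum_x\int_0^{Q(x)}\big[S(x,g_x+t\delta_x)-S(x,g'_x+t\delta_x)\big]\,dt,\end{aligned}\tag{11}$$
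where $x$ ranges over the listed outcomes. The left side converges boundedly to $J_{h,c}$ as $u\downarrow0$.

Fix $x$, and let $a=x_h$. Condition on all rows except the rows of children of $h$ in which $h$ has a state other than $a$. This determines $Q$ and $\ell$ on $\{y:y_h=a\}$, and hence determines $Q(x)$, $\ell(x)$ and $g'_x$. For each fixed $y$ with $y_h\ne a$, the number $\ell(y)$ is a product of entries from the remaining rows. By independence and symmetry,
$$\Pr\big(\ell(y)\ge\ell(x)\big)=F(\ell(x))$$
under this conditioning.

Now fix $t$ and the random choices of the algorithm, and run it on $g'_x+t\delta_x$. Its queries do not depend on the remaining rows. The tables $g_x$ and $g'_x$ differ only at outcomes $y$ with $y_h\ne a$ and $\ell(y)\ge\ell(x)$. The probability that a query meets such an outcome is at most $qF(\ell(x))$.

If no query does, the run on $g_x+t\delta_x$ receives the same answers and gives the same output. Otherwise its output is at most $B\log(e(1+u|\mathcal X|)/t)$, while the other output is nonnegative. Take expectations in (11), let $u\downarrow0$, and use $\int_0^s\log(e/t)\,dt=s(2+\log(1/s))$. Summing over contexts yields
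$$\mathbb E\sum_cJ_{h,c}\le qB\;\mathbb E\sum_{x\in\mathcal X}Q(x)F(\ell(x))\Big(2+\log\frac1{Q(x)}\Big).\tag{12}$$

By (1), every $x$ satisfies $\mathbb E[\ell(x)F(\ell(x))]=\varepsilon_h\prod_{l\in ch(h)}r_l^{-1}$. The other factors of $Q(x)$ are independent of $\ell(x)$. Replacing the children's rows by uniform rows still gives a probability distribution, so
$$\mathbb E\sum_xQ(x)F(\ell(x))=\varepsilon_h.$$
Apply Jensen's inequality with weights $Q(x)F(\ell(x))/\varepsilon_h$, jointly over tables and outcomes. Since $F\le1$, it gives
$$\mathbb E\sum_xQ(x)F(\ell(x))\log\frac1{Q(x)}\le\varepsilon_h\log\frac{|\mathcal X|}{\varepsilon_h}\le2\varepsilon_h\log|\mathcal X|,$$
where the last step uses (9). Substituting in (12) and summing over $h$ proves (6). $\blacksquare$

**Proof of (7).** The entropy of a probability vector is at least one minus its largest entry, and hence at least the smaller of any two entries. For distinct states $a,a'$ of $h$, it follows that
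$$H(X_h\mid X_{V\setminus h})\ge\sum_{x_{V\setminus h}}\min\{Q(a,x_{V\setminus h}),\,Q(a',x_{V\setminus h})\}.$$
Write $Q(x)=p(x_h\mid x_{pa(h)})\,\ell(x)\,v(x_{V\setminus h})$, where $v$ collects the other tables. The three factors use independent tables. The two values $\ell(a,x_{V\setminus h})$ and $\ell(a',x_{V\setminus h})$ are independent copies of $\prod W_l$, so (1) gives
$$\mathbb E\min\{\ell(a,x_{V\setminus h}),\,\ell(a',x_{V\setminus h})\}\ge\varepsilon_h\prod_{l\in ch(h)}r_l^{-1}.\tag{13}$$
Moreover, $v\prod_{l\in ch(h)}r_l^{-1}$ is a probability distribution on the variables other than $h$. Hence $\mathbb E\,H(X_h\mid X_{V\setminus h})\ge\eta\varepsilon_h$, and (5) completes the proof. $\blacksquare$

**Proof of Corollary 3.** Deleting the edge disconnects $i$ from $j$. The likelihood evidence is thus at least $I(X_i;X_j)$, which is at least $\kappa^2/2$ by Pinsker's inequality. The first two displayed inequalities follow from the definition of $e_S$, Lemma 1 and (6).

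For the last, let $w=P(X_i=1\mid X_{ch(i)})$. Given $X_i$, the variable $X_j$ is independent of $X_{ch(i)}$ and equals $1$ with probability $(1+\kappa X_i)/2$. Pinsker's inequality gives
$$I(X_i;X_j\mid X_{ch(i)})\ge2\kappa^2\,\mathbb E_P[w(1-w)]\ge\kappa^2\,\mathbb E_P\min(w,1-w).$$
Here $\mathbb E_P\min(w,1-w)=\frac12\sum_{x_{ch(i)}}\min_a\ell(a,x_{ch(i)})$, whose mean over the tables is at least $\varepsilon_i/2$ by (13). The same holds for $j$, so (3) gives
$$\mathbb E\,e_{\rm MPL}\ge\frac{\kappa^2}2(\varepsilon_i+\varepsilon_j).$$
By (9), this is also at least $\kappa^22^{-\Delta-2}$. $\blacksquare$

## Appendix B.

This appendix proves Theorem 4. Variables take values in $\{-1,1\}$, and constants may depend on $S$, $k$ and $\pi$. Let $W$ be the first coordinate under $\pi$, and put
$$\rho=\mathbb E\sqrt{2W}\in[2^{-1/2},1),\qquad\alpha=\tfrac12\log_2(1/\rho).$$

Set $u=2^{-3d}$. For every nonnegative $\mu$ of total mass at most one,
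$$\Phi(\mu+u)\le\Phi(\mu)+\zeta,\qquad\zeta=3B(d+1)4^{-d}.\tag{14}$$
To see this, pass from $\mu+u'$ to $\mu+u$ one outcome at a time. The total mass stays below two, so (2) and (8) bound each increment by $B\int_0^u\log(2e/t)\,dt$. Sum over the $2^d$ outcomes and let $u'\downarrow0$.

An *$(M,b)$-instance* is a 3-CNF formula whose variables form $M$ groups of $b$ bits, together with a list $A_t\subseteq\{0,1\}^b$ for each group. A *solution* is a satisfying assignment in $A_1\times\dots\times A_M$. Repeated clauses are removed.

**Lemma 5.** *There is a constant $C_0$ with the following property. Suppose that a two-hub model has $\mathbb E J_S(U)\ge3\tau$, where $0<\tau\le1$, and that*
$$M\lceil b/\alpha\rceil\le\Delta,\qquad m^{C_0}2^{-b}+2\zeta\le\tau/2.\tag{15}$$
*Then a randomized circuit of size at most $(m2^b/\tau)^{C_0}$ distinguishes $(M,b)$-instances with no solution from those with exactly one, with error at most $1/3$.*

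**Proof.** *Choice of a hub.* The sum (10) has three terms, so $\mathbb EJ_{h,c}\ge\tau$ for some $h$ and $c$. Let $L=\lceil b/\alpha\rceil$, and choose $M$ disjoint blocks of $L$ children of $h$. Let $\theta_t$ consist of the rows with $x_h=1$ in the tables of block $t$. By averaging, we may fix all other rows so that the mean of $J_{h,c}$ over $\theta=(\theta_1,\dots,\theta_M)$ is still at least $\tau$.

Let $\bar Q$ be the network with the rows in $\theta$ replaced by $(\frac12,\frac12)$. Let $\Omega^\pm$ be the outcomes agreeing with $c$ that have $x_h=\pm1$. For $x_h=1$, put
$$\lambda_{\theta_t}(x)=\prod_{l\text{ in block }t}2\,\theta_t(x_l\mid x_{pa(l)}).$$
For fixed $x$, these $M$ variables are independent, with $\mathbb E\lambda_{\theta_t}(x)=1$ and $\mathbb E\sqrt{\lambda_{\theta_t}(x)}=\rho^L\le4^{-b}$. The restrictions of $Q$ to $\Omega^-$ and $\Omega^+$ are
$$\mu=\bar Q\,\mathbf 1_{\Omega^-},\qquad\nu_\theta=\bar Q\,\mathbf 1_{\Omega^+}\prod_t\lambda_{\theta_t},$$
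and
$$\mathbb E\big[\Phi(\mu+\nu_\theta)-\Phi(\mu)-\Phi(\nu_\theta)\big]\ge\tau.\tag{16}$$

*Construction of a network.* For each block $t$ and word $s\in\{0,1\}^b$, draw an independent copy $\theta_t^s$ of $\theta_t$. At an outcome with $x_h=1$, block $t$ *decodes to $s$* if $s$ is the only word with $\lambda_{\theta^s_t}(x)\ge1$.

Given an instance, let $g$ be the product of $\bar Q$ and the following factors, each equal to one in the cases not listed.

1. If $x$ disagrees with $c$, a factor $u^2$.
2. If $x_h=1$, a factor $1/u$.
3. If $x_h=1$, a factor for each block $t$. It equals $\lambda_{\theta_t^s}(x)$ if the block decodes to some $s\in A_t$, and $u^2$ otherwise.
4. If $x_h=1$, a factor $u^2$ for each clause whose blocks all decode, to words that violate it.

Each factor involves at most three blocks, their parents and the hubs. These factors therefore define a network $R$ with unnormalized density $g$, constructible in time $(m2^b)^{O(1)}$. There are $m^{O(1)}$ factors, and their logarithms are bounded in absolute value by $m^{O(1)}$. By (2),
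$$0\le S(x,R)\le K=m^{O(1)}.$$
The product of $\bar Q(x)$ and any of the selected $\lambda$-factors is a product of probabilities. Consequently, $g(x)\le u$ whenever a factor $u^2$ occurs.

*Instances with no solution.* Every outcome outside $\Omega^-$ receives a factor $u^2$, so $\mu\le g\le\mu+u$. Propriety and (14) give
$$S(\mu,R)\le S(g,R)=\Phi(g)\le\Phi(\mu)+\zeta.\tag{17}$$

*Instances with one solution.* Let the solution be $(s_1,\dots,s_M)$, and put $\theta_t=\theta_t^{s_t}$. This $\theta$ has the law used in (16). Let $T\subseteq\Omega^+$ be the set on which every block $t$ decodes to $s_t$. On $T$ we have $ug=\nu_\theta$, and elsewhere $ug\le u$. Thus
$$\nu_\theta\mathbf 1_T\le ug\le\nu_\theta+u.$$
Using propriety and (14) again,
$$S(\nu_\theta,R)\le\Phi(ug)+K\nu_\theta(T^c)\le\Phi(\nu_\theta)+\zeta+K\nu_\theta(T^c).\tag{18}$$

Decoding fails only if the correct word has $\lambda<1$ or another word has $\lambda\ge1$. For fixed $x$, both $\mathbb E[\lambda\mathbf 1\{\lambda<1\}]$ and $\Pr(\lambda\ge1)$ are at most $\mathbb E\sqrt\lambda\le4^{-b}$. The rows of the other words are independent of $\nu_\theta$. A union bound therefore gives
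$$\mathbb E\,\nu_\theta(T^c)\le M2^b4^{-b}=M2^{-b}.$$
Since $\Phi(\mu+\nu_\theta)\le S(\mu,R)+S(\nu_\theta,R)$, inequalities (16) and (18) imply
$$\mathbb E\,S(\mu,R)\ge\Phi(\mu)+\tau-\zeta-KM2^{-b}.\tag{19}$$

*The circuit.* Choose $C_0$ with $KM\le m^{C_0}$. By (15), the bounds (17) and (19) are at least $\tau/2$ apart. Their left side, averaged over the random rows, is the mean of $S(X,R)\mathbf 1\{X\in\Omega^-\}$ for $X\sim\bar Q$.

The Bayesian network $\bar Q$ can be sampled in polynomial time to negligible error. By Hoeffding's inequality, $O(K^2/\tau^2)$ independent draws of $(X,R)$, with scores evaluated to accuracy $\tau/16$, estimate the mean within $\tau/8$ with high constant probability. The circuit contains $\bar Q$, $h$, $c$, the blocks and a rational threshold near the midpoint of the two bounds. None of these depends on the instance. Increasing $C_0$ gives the stated size. $\blacksquare$

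**Proof of Theorem 4(a).** Take $\tau=\Delta^{-O(1)}$, $b=\lceil C'\log\Delta\rceil$ and $M=\lfloor\Delta/\lceil b/\alpha\rceil\rfloor$. For a large enough constant $C'$, condition (15) holds for all large $\Delta$, and $Mb=\Omega(\Delta)$. Allow all words in every list, and fix unused variables by unit clauses. Lemma 5 then gives polynomial-size randomized circuits that distinguish unsatisfiable from uniquely satisfiable 3-CNF formulas.

SAT has a randomized polynomial-time reduction to this promise problem (Valiant and Vazirani, 1986). Amplifying the success probability and fixing random bits that work for every input gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. $\blacksquare$

**Proof of Theorem 4(b).** Fix an integer $M>4C_0/\delta$, and put
$$b=\Big\lfloor\frac{\alpha\Delta}{2M}\Big\rfloor,\qquad\tau=2^{-b/2},\qquad N=Mb.$$
If $\Delta\ge C\log m$ with $C$ large enough, then $m\le2^b$ and (15) holds. Suppose that $\mathbb EJ_S(U)\ge3\tau$. Lemma 5 gives a circuit of size at most $2^{3C_0b}$.

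Given any 3-CNF formula on $N$ variables, choose its lists at random. For each $t$, draw $z$ uniformly from $\{1,\dots,b+1\}$ and include each word in $A_t$ independently with probability $2^{-z}$.

Suppose the formula is satisfiable and the earlier lists have each left exactly one extendable word. Let $n_t\ge1$ count the words for group $t$ that extend these words to a satisfying assignment. With probability $1/(b+1)$ we have $2^{z-1}\le n_t<2^z$. In that case exactly one of them is retained with probability
$$n_t2^{-z}(1-2^{-z})^{n_t-1}\ge\frac1{2e}.$$
Thus the instance has exactly one solution with probability at least $(6(b+1))^{-M}$. An unsatisfiable formula never acquires a solution.

Since $M$ is fixed, repetition, amplification and fixing the random bits cost a factor polynomial in $b$. For large $C$, we obtain a circuit for 3-SAT of size at most $2^{4C_0b}<2^{\delta N}$, a contradiction. Hence $\mathbb EJ_S(U)<3\cdot2^{-b/2}\le2^{-c\Delta}$ for a suitable $c>0$. $\blacksquare$
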